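# The price of calibration when the period is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Vovk's on-line compression models give prediction intervals with error probability exactly $\delta$ for a polynomial trend plus a sinusoid of known period, observed in independent $\mathcal N(0,\sigma^2)$ noise. We find how much of this survives when the period is unknown, the amplitude and phase being unrestricted. If infinitely many periods $T>2$ are possible, an error probability of exactly $\delta$ forces infinite expected length. Suppose instead that all periods are possible and that the error probability at trial $n$ must be within $n^{-\gamma+o(1)}$ of $\delta$, on both sides and uniformly over the model. Then the least asymptotic expected length at a pure trend is $\sigma L_{\lceil\gamma\rceil-1}$, for a strictly increasing sequence $L_k\sim4(1-\delta)\sqrt k$. One predictor attains this bound, using unions of at most $\lceil\gamma\rceil$ intervals, and also attains the oracle length $\sigma L_0$ at every other fixed signal.

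## 1 Introduction

Vovk (2004) proved that a randomised Transductive Confidence Machine (TCM) errs with probability exactly $\delta$, independently at different trials, under every distribution that agrees with its on-line compression model. A remark in §4 of that paper applies this to a polynomial trend plus a sinusoid of known period, and leaves richer time series to future methods.

This paper treats the next case, in which the period is unknown. The signal can still be estimated uniformly at a nearly parametric rate. Moreover, in regular parametric models the error probability can be brought within $O(n^{-2})$ of $\delta$ without changing the limiting length (Beran, 1990). One might therefore expect a good TCM to exist, or at least a very accurate approximation to one.

We show that exact calibration forces unbounded regions, and that each additional power of $n$ in the accuracy of calibration has a first-order price in length. For example, at $\delta=5\%$, requiring accuracy $n^{-1.01}$ instead of $n^{-0.99}$ raises the best worst-case limiting length from about $3.92\sigma$ to about $5.48\sigma$. The optimal region then has a small gap around the point prediction.

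The model is defined in §2 and the results are stated in §3. In §4 we construct an optimal predictor, and in §5 we discuss the scope of the results. The lower bounds are proved in Appendix A and the upper bound in Appendix B. Appendix C discusses earlier work.

## 2 Seasonal models

Fix $\delta\in(0,1)$, integers $p\ge0$ and $K\ge1$, and a non-empty set $\Omega\subseteq(0,\pi)$ of *frequencies*. The frequency $\omega$ corresponds to the period $2\pi/\omega$. We observe
$$y_t=\mu_t+\sigma\xi_t,\qquad t=1,2,\dots,$$
where $\sigma>0$ and the $\xi_t$ are independent standard Gaussian variables, with density $\varphi$ and distribution function $\Phi$. The *signal* $\mu$ belongs to the set $M_K(\Omega)$ of sequences
$$\mu_t=f(t)+\sum_{j=1}^K(a_j\cos\omega_jt+b_j\sin\omega_jt),\tag{1}$$
where $f$ is a polynomial of degree at most $p$, $a_j,b_j\in\mathbb R$, and $\omega_j\in\Omega$. We write $M_K$ when $\Omega=(0,\pi)$. A signal is *degenerate* if it belongs to $M_{K-1}(\Omega)$. For $K=1$ the degenerate signals are the pure trends.

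A *predictor* outputs at trial $n$ a region $\Gamma_n\subseteq\mathbb R$. The region may depend on $y_1,\dots,y_{n-1}$ and on independent random numbers, and the relation $y\in\Gamma_n$ is assumed jointly measurable. With $|\cdot|$ denoting Lebesgue measure, put
$$\operatorname{err}_n(\mu,\sigma):=\mathbb P\{y_n\notin\Gamma_n\},\qquad \operatorname{len}_n(\mu,\sigma):=\mathbb E|\Gamma_n|/\sigma .$$
The *calibration error* is
$$\epsilon_n(\sigma):=\sup_{\mu\in M_K(\Omega)}|\operatorname{err}_n(\mu,\sigma)-\delta|.$$

If all these distributions agree with an on-line compression model, every randomised TCM in that model has $\epsilon_n=0$. For finite $\Omega$ one can use the Gauss linear model with $p+1+2\,\#\Omega$ regressors. It gives intervals of limiting length $2\sigma\Phi^{-1}(1-\delta/2)$, which is the *oracle length*, optimal even for known $\mu$ and $\sigma$.

## 3 Balanced regions and the main results

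Our first result shows that, for exact calibration, finite sets of periods are the limit of every method.

**Theorem 1** *Let $\Omega$ be infinite, and suppose a predictor has $\epsilon_n(\sigma)=0$ for some $n$ and $\sigma$. Then, for this $\sigma$, $\mathbb P\{|\Gamma_n|=\infty\}$ is positive at every signal and is at least $1-\delta$ at every degenerate signal.*

The idea behind the quantitative version is as follows. A sinusoid of amplitude about $\sigma n^{-1/2}$ cannot be reliably detected, but it shifts $y_n$. The probability of the region must therefore be insensitive, to high order, to small shifts.

Call a measurable function $\psi:\mathbb R\to[0,1]$ *$k$-balanced* if
$$\int\bigl(\psi(x)-(1-\delta)\bigr)x^{2j}\varphi(x)\,dx=0,\qquad j=0,\dots,k.\tag{2}$$
Let $L_k$ be the infimum of $\int\psi$ over all such functions.

**Proposition 1** *The infimum is attained, uniquely up to null sets, by the indicator of a symmetric union $A_k$ of exactly $k+1$ bounded intervals. There is an even polynomial $q_k$ of degree at most $2k$ such that every measurable $\psi:\mathbb R\to[0,1]$ satisfies*
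$$\int\psi\ \ge\ L_k+\int\bigl(\psi-(1-\delta)\bigr)q_k\varphi.\tag{3}$$
*Moreover, $2\Phi^{-1}(1-\delta/2)=L_0<L_1<\cdots$, and $L_k\sim4(1-\delta)\sqrt k$ as $k\to\infty$.*

**Proof** Consider the vectors $(\int\psi x^{2j}\varphi)_{j\le k}$ of integrable $\psi:\mathbb R\to[0,1]$. The vector prescribed by (2) is interior to this set. Indeed, take
$$\psi=(1-\delta)\mathbb I_{[-B,B]}+s\,\mathbb I_{[-1,1]},$$
with $s$ a small even polynomial of degree at most $2k$. Varying $s$ fills a ball of fixed radius, whose centre tends to the prescribed vector as $B\to\infty$.

The infimum of $\int\psi$ is a convex function of the vector, so it has a subgradient at the prescribed vector. This gives (3). A minimiser exists by weak-* compactness and lower semicontinuity. By (3) it minimises $\int\psi(1-q_k\varphi)$, and so it is the indicator of $A_k:=\{q_k\varphi>1\}$.

As a function of $x^2$, the difference $e^{x^2/2}-q_k(x)$ has a non-vanishing derivative of order $k+1$, and hence at most $k+1$ zeros. Thus $\mathbb I_{A_k}-(1-\delta)$ changes sign at $l\le k+1$ positive points $x_i$. Its product with $\prod_i(x^2-x_i^2)$ has constant sign and is non-zero almost everywhere. Therefore (2) forces $l=k+1$, and $\mathbb I_{A_k}$ is not $(k+1)$-balanced. Uniqueness gives $L_{k+1}>L_k$. The value of $L_0$ follows because $A_0$ is a symmetric interval.

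For the lower asymptotic bound, let $H_j$ be the monic Hermite polynomials orthogonal with respect to $\varphi$. By the semicircle law for the Gaussian unitary ensemble (Mehta, 2004), the probability densities
$$\rho_N(x):=\frac2{\sqrt N}\,\varphi(2\sqrt Nx)\sum_{j<N}\frac{H_j(2\sqrt Nx)^2}{j!}$$
converge pointwise on $(-1,1)$, and in all moments, to the density $\rho(x)=\frac2\pi\sqrt{1-x^2}$ on $[-1,1]$. Hence $s\rho_N\to s\rho$ in $L^1$ for every polynomial $s$.

Given $\eta>0$, choose an even $s$ with $\|s\rho-\mathbb I_{[-1,1]}\|_1<\eta$. Set
$$N:=k-\tfrac12\deg s,\qquad F(x):=(s\rho_N)\bigl(x/(2\sqrt N)\bigr),\qquad J:=[-2\sqrt N,2\sqrt N].$$
Then $F/\varphi$ is an even polynomial of degree at most $2k$. For large $k$, (2) gives
$$L_k\ge(1-\delta)\int F-\|F-\mathbb I_J\|_1\ge(1-\delta)|J|-2\|F-\mathbb I_J\|_1\ge4\sqrt N(1-\delta-\eta).$$

For the upper bound, take instead $F:=q_k\varphi$ and $J:=\{|x|\le2(1+\eta)\sqrt k\}$. Equality in (3) at $\mathbb I_{A_k}$, together with (2), gives
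$$L_k=\int\min\{(1-\delta)F,\,1-\delta F\}\le(1-\delta)|J|-\min(\delta,1-\delta)\int_J|F-1|+\int_{J^c}|F|.$$
The restricted-range inequality (Mhaskar and Saff, 1987) states that $\int_{J^c}|q\varphi|\le o(1)\int_J|q\varphi|$ uniformly over polynomials $q$ of degree at most $2k$. Since $\int_J|F|\le|J|+\int_J|F-1|$, we obtain $L_k\le(1-\delta+o(1))|J|$. Now let $\eta\to0$. ∎

For example, $A_1=(-b,-a)\cup(a,b)$, where $\Phi(b)-\Phi(a)=(1-\delta)/2$ and $a\varphi(a)=b\varphi(b)$. At $\delta=5\%$ we have $a\approx0.056$, $b\approx2.796$ and $L_1\approx5.48$.

**Theorem 2** *Suppose the closure of $\Omega$ has measure $\beta\pi>0$. Let $k\ge1$ and $\epsilon\in(0,1)$. If a predictor has $\epsilon_n(\sigma)\le\epsilon$, then at every degenerate signal*
$$\operatorname{len}_n(\mu,\sigma)\ \ge\ L_k-C\Bigl(\epsilon\log^k\frac e\epsilon\Bigr)^{\beta}n^{\,k-(1-\beta)/2},$$
*and at every signal $\operatorname{len}_n(\mu,\sigma)\ge L_0-C\epsilon$. The constant $C$ depends only on $k$ and $\delta$.*

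Theorems 1 and 2 concern a single trial and allow the predictor to know $\sigma$. In the matching upper bound $\sigma$ is unknown.

**Theorem 3** *Let $\Omega=(0,\pi)$ and $k\ge0$. There is a deterministic predictor, whose regions are unions of at most $k+1$ intervals, such that*
$$\sup_{\sigma>0}\epsilon_n(\sigma)=O\Bigl(\Bigl(\frac{\log n}n\Bigr)^{k+1}\Bigr),\qquad \sup_{\mu\in M_K,\ \sigma>0}\operatorname{len}_n(\mu,\sigma)\le L_k+o(1),$$
*and $\operatorname{len}_n(\mu,\sigma)\to L_0$ for every fixed non-degenerate $\mu$ and every $\sigma$.*

Say that a predictor is *calibrated to order $\gamma$* if $\sup_\sigma\epsilon_n(\sigma)\le n^{-\gamma+o(1)}$. Taking $\beta=1$ and $k=\lceil\gamma\rceil-1$ in Theorems 2 and 3 gives the exact trade-off.

**Corollary 1** *Let $\Omega=(0,\pi)$ and $\gamma>0$. Every predictor calibrated to order $\gamma$ satisfies*
$$\liminf_{n\to\infty}\operatorname{len}_n(\mu,\sigma)\ \ge\ \begin{cases}L_{\lceil\gamma\rceil-1}&\text{if $\mu$ is degenerate,}\\ L_0&\text{otherwise.}\end{cases}$$
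*For one such predictor, $\operatorname{len}_n(\mu,\sigma)$ converges to the right-hand side for all $\mu$ and $\sigma$.*

Theorem 2 has two further consequences. For $\Omega=(0,\pi)$, attaining the oracle length at even one degenerate signal forces $\epsilon_n(\sigma)\ge c/(n\log n)$ for large $n$; to see this, take $k=1$. And if $\Omega$ contains an interval, however short, bounded expected length at one degenerate signal forces $\epsilon_n(\sigma)\ge n^{-O(1)}$, because $L_k\to\infty$.

## 4 An optimal predictor

We first need a Studentised version of $A_k$.

**Lemma 1** *For all large $m$ there is a symmetric union $A_{k,m}$ of $k+1$ intervals, whose endpoints converge to those of $A_k$, with the following property. If $Y=(Y_0,Y')\in\mathbb R\times\mathbb R^m$ is Gaussian with mean $(a,v)$ and identity covariance, then*
$$\Bigl|\mathbb P\bigl\{\sqrt m\,Y_0/\|Y'\|\in A_{k,m}\bigr\}-(1-\delta)\Bigr|\le C\bigl(a^2+\|v\|^2/m\bigr)^{k+1},$$
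*where $C$ depends only on $k$ and $\delta$.*

**Proof** Let $\tau_m$ be Student's density with $m$ degrees of freedom, and put
$$w_{m,j}(x):=\Bigl(\frac{x^2}{1+x^2/m}\Bigr)^j\tau_m(x).$$
We choose the $k+1$ positive endpoints of $A_{k,m}$ to solve
$$\int_{A_{k,m}}w_{m,j}=(1-\delta)\int_{\mathbb R}w_{m,j},\qquad j=0,\dots,k.\tag{4}$$
As $m\to\infty$, $w_{m,j}\to x^{2j}\varphi$ locally uniformly and in $L^1$. So (4), as a system of equations in the endpoints, converges locally in $C^1$ to (2). At the endpoints $x_i$ of $A_k$, the limiting Jacobian $(\pm2x_i^{2j}\varphi(x_i))$ is a non-singular matrix of Vandermonde type. By the inverse function theorem, solutions exist for large $m$ and converge to $(x_i)$.

Put $T:=\sqrt m\,Y_0/\|Y'\|$, $U:=Y_0/\|Y\|$ and $\chi:=\mathbb I_{A_{k,m}}(T)-(1-\delta)$. Then $\chi$ is a function of $U$, and $mU^2=T^2/(1+T^2/m)$.

Suppose first that $(a,v)=0$. By (4) and symmetry, $\mathbb E\chi U^j=0$ for $j\le2k+1$. Write $Y=R\,(U,\sqrt{1-U^2}\,W)$, where $R,U,W$ are independent and $W$ is uniform on the unit sphere. Monomials in $W$ of odd degree have mean zero. Hence a polynomial in $Y$ has, given $U$, a conditional expectation that is a polynomial in $U$ of no larger degree. It follows that $\chi$ is orthogonal to all polynomials in $Y$ of degree at most $2k+1$.

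For a general mean, $\mathbb E\chi$ is a function $G(a,\ell)$ of $a$ and $\ell:=\|v\|^2/m$. Its derivatives in $(a,v)$ at zero are inner products of $\chi$ with Hermite polynomials. Therefore
$$\partial_a^i\partial_\ell^jG(0,0)=0\quad\text{whenever } i+2j\le2k+1.\tag{5}$$

It remains to bound the derivatives uniformly in $m$. Let $X_d$ be non-central $\chi^2$ with $d$ degrees of freedom and non-centrality $m\ell$. Then $G(a,\ell)=\mathbb EF(a,X_m/m)$, where
$$F(a,x):=\sum_e\pm\,\Phi(e\sqrt x-a)-(1-\delta)$$
and $e$ ranges over the endpoints of $A_{k,m}$. We have $|\partial_a^i\partial_x^jF|\le C_{ij}(1+x^{-j})$.

The non-central densities satisfy $\partial_\lambda p_{d,\lambda}=(p_{d+2,\lambda}-p_{d,\lambda})/2=-p'_{d+2,\lambda}$. Integration by parts therefore gives
$$\partial_a^i\partial_\ell^jG(a,\ell)=\mathbb E\,(\partial_a^i\partial_x^jF)(a,X_{m+2j}/m).$$
Comparison with the central distribution shows that $\mathbb E(X_{m+2j}/m)^{-j}\le1$, so this derivative is at most $2C_{ij}$ in absolute value.

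Taylor's formula to order $2k+1$ and (5) now give $|G|\le C(|a|+\sqrt\ell)^{2k+2}$ when $|a|+\sqrt\ell\le1$. Otherwise the bound is trivial. ∎

Let $S$ be the shift, $(Su)_t=u_{t+1}$. For $\omega\in[0,\pi]^K$, let $W_J(\omega)$ be the space of real sequences annihilated by
$$(S-1)^{p+1}\prod_{j=1}^K(S-e^{\mathrm i\omega_j})^J(S-e^{-\mathrm i\omega_j})^J.$$
Put $\overline M:=\bigcup_\omega W_1(\omega)$, so that $M_K\subseteq\overline M$.

At trial $n$, let $m:=\lfloor(n-1)/2\rfloor$, $I_1:=\{1,\dots,m\}$ and $I_2:=\{m+1,\dots,2m\}$. We write $\|\cdot\|_I$ for the Euclidean norm over $I$, and $\|\cdot\|$ for the norm over $\{1,\dots,n\}$. For large $n$ the predictor acts as follows; at earlier trials it outputs any interval.

1. Choose $\hat\omega\in[0,\pi]^K$ and $\hat\mu\in W_1(\hat\omega)$ minimising $\|y-\hat\mu\|_{I_1}$. Put $\hat\sigma_i:=\|y-\hat\mu\|_{I_i}/\sqrt m$ for $i=1,2$, and $V:=W_{2k+4}(\hat\omega)$.
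2. Call the fit *linear* if every $\nu\in\overline M$ with $\|\nu-\hat\mu\|<\hat\sigma_1\log n$ lies within $\|\cdot\|$-distance $\hat\sigma_1n^{-k-1}$ of $V$.
3. If the fit is linear, output the classical Student prediction interval (Vovk, 2004, Proposition 1), computed from the observations in $I_2$ with a basis of $V$ as regressors. Otherwise output $\hat\mu_n+\hat\sigma_2A_{k,m}$.

The space $W_1(\omega)$ is parametrised by initial values, continuously in $\omega$. So the minimum in step 1 exists and can be chosen measurably. The condition in step 2 is measurable, since it can be checked on a countable dense set of $\nu$. It depends only on the observations in $I_1$.

## 5 Scope of the results

**One-sided calibration.** The lower bounds need the two-sided requirement, which is the one that randomised TCMs satisfy. The requirement $\operatorname{err}_n\le\delta$ has no first-order price. To see this, output $\mathbb R$ initially, and then apply Theorem 3 with $k=0$ at levels increasing sufficiently slowly to $\delta$.

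**Amplitude.** Vovk's remark displays a sinusoid of amplitude 1, although its reduction to linear regression leaves the amplitude free, as we do. For predictors that commute with rescaling of the data, including his, unit amplitude with unknown $\sigma$ gives the same calibration requirement as free amplitude.

**What is not proved.** We do not claim that the errors in Theorem 3 are independent or that step 2 is computationally efficient. We have no matching upper bound for $\beta<1$. For $\beta=1$, the accuracy at which the length jumps from $L_{k-1}$ to $L_k$ is located only between the orders $(n\log n)^{-k}$ and $(\log n/n)^k$.

## A Appendix: Proofs of Theorems 1 and 2

The idea is to extend the coverage probability to complex signals. Sinusoids control it in the directions $(\zeta^{n-1},\dots,\zeta,1)$ with $|\zeta|=1$. At $\zeta=0$ this direction becomes a shift of $y_n$ alone, which the predictor cannot see.

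We use two standard inequalities.

A. (Kolmogorov, 1939.) For a smooth function $G$ on $\mathbb R$ and $0<d<N$,
$$\|G^{(d)}\|_\infty\le\tfrac\pi2\|G\|_\infty^{1-d/N}\|G^{(N)}\|_\infty^{d/N}.$$

B. For a polynomial $Q$, $\log|Q(0)|$ is at most the mean of $\log|Q|$ over the unit circle.

Fix $n$, $\sigma$ and a signal $\mu$. For $x\in\mathbb R^n$, let $c(x)+1-\delta$ be the probability, over the random numbers, that $y_n\in\Gamma_n$ when $y_t=\mu_t+\sigma x_t$ for $t\le n$. Then $|c|\le1$. The function
$$g(v):=\mathbb Ec(v+\xi)=\mathbb E\bigl[c(\xi)e^{v\cdot\xi-v\cdot v/2}\bigr]=\sum_\alpha\frac{c_\alpha v^\alpha}{\alpha!},\qquad c_\alpha:=\mathbb E\Bigl[c(\xi)\prod_tH_{\alpha_t}(\xi_t)\Bigr],$$
extends to an entire function of $v\in\mathbb C^n$. Bessel's inequality gives $\sum_\alpha c_\alpha^2/\alpha!\le1$.

Put $\psi(x):=\mathbb P\{\mu_n+\sigma x\in\Gamma_n\}$. By Fubini's theorem,
$$\operatorname{len}_n(\mu,\sigma)=\int\psi,\qquad \kappa_d:=c_{(0,\dots,0,d)}=\int\bigl(\psi-(1-\delta)\bigr)H_d\,\varphi .$$
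Let $g_d$ be the homogeneous part of $g$ of degree $d$, and define
$$Q_d(\zeta):=g_d(\zeta^{n-1},\dots,\zeta,1).$$
This polynomial has real coefficients, and $Q_d(0)=\kappa_d/d!$.

Let $u_{\omega,a}:=(\cos(\omega(n-t)+a))_{t\le n}$. It equals $(e^{\mathrm ia}w+e^{-\mathrm ia}\bar w)/2$, where $w:=(e^{\mathrm i\omega(n-t)})_{t\le n}$. Extracting the coefficient of $e^{\mathrm ida}$ in $g_d(u_{\omega,a})$ gives
$$Q_d(e^{\mathrm i\omega})=\frac{2^d}{2\pi}\int_0^{2\pi}e^{-\mathrm ida}g_d(u_{\omega,a})\,da.\tag{6}$$
If $\mu$ is degenerate, adding a sinusoid with frequency in $\Omega$ keeps it in the model. In that case
$$|g(xu_{\omega,a})|\le\epsilon_n(\sigma)\qquad\text{for all }x,a\in\mathbb R,\ \omega\in\Omega.\tag{7}$$

### Proof of Theorem 1

Let $\mu$ be degenerate. By (7), all the values $g_d(u_{\omega,a})$ with $\omega\in\Omega$ vanish. By (6), each $Q_d$ has infinitely many zeros, so $\kappa_d=0$ for every $d$. Completeness of the Hermite polynomials gives $\psi=1-\delta$ almost everywhere.

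The fraction of $[-B,B]$ covered by $\Gamma_n$ therefore has mean $1-\delta$. It is at most 1, and on the event $\{|\Gamma_n|<\infty\}$ it tends to 0 as $B\to\infty$. Hence $\mathbb P\{|\Gamma_n|=\infty\}\ge1-\delta$.

For fixed $\sigma$, the laws of $(y_1,\dots,y_{n-1})$ under different signals are mutually absolutely continuous. So this probability is positive at every signal. ∎

### Proof of Theorem 2

At any signal, $|\kappa_0|=|g(0)|\le\epsilon$. Thus (3) with $k=0$ gives the second assertion.

Now let $\mu$ be degenerate and $d\ge1$. Take $u=u_{\omega,a}\ne0$ with $\omega\in\Omega$, and put $u_0:=u/\|u\|$ and $G(x):=g(xu_0)$. Then $|G|\le\epsilon$ by (7), and
$$|G^{(N)}(x)|=\bigl|\mathbb E[c(xu_0+\xi)H_N(u_0\cdot\xi)]\bigr|\le\sqrt{N!}\le N^{N/2}.$$
Inequality A with $N:=d+\lceil\log(1/\epsilon)\rceil$ gives
$$|G^{(d)}(0)|\le\tfrac\pi2e^d\epsilon N^{d/2}.$$
We have $g_d(u)=\|u\|^dG^{(d)}(0)/d!$ and $\|u\|\le\sqrt n$. So (6) yields
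$$|Q_d(e^{\pm\mathrm i\omega})|\le B_d:=C_d\,\epsilon\Bigl(n\log\frac e\epsilon\Bigr)^{d/2},\qquad\omega\in\Omega.$$
By continuity, this bound holds on a fraction $\beta$ of the unit circle.

To control the rest of the circle, let $\mathcal A_l$ be the set of multi-indices with $|\alpha|=d$ and $\sum_t\alpha_t(n-t)=l$. The coefficient of $\zeta^l$ in $Q_d$ is $\sum_{\mathcal A_l}c_\alpha/\alpha!$. The sum $\sum_{\mathcal A_l}d!/\alpha!$ counts the $d$-tuples in $\{0,\dots,n-1\}$ with sum $l$, so it is at most $n^{d-1}$. By Parseval's identity and the Cauchy–Schwarz inequality, the mean of $|Q_d|^2$ over the circle is at most
$$n^{d-1}\sum_\alpha c_\alpha^2/\alpha!\le n^{d-1}.$$

Inequality B and the concavity of the logarithm now give
$$\log|Q_d(0)|\le\beta\log B_d+\frac{1-\beta}2\log\frac{n^{d-1}}{1-\beta},$$
where the last term is absent if $\beta=1$. Since $(1-\beta)^{-(1-\beta)/2}\le2$, we obtain, with a new constant,
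$$|\kappa_d|\le C_d\Bigl(\epsilon\log^{d/2}\frac e\epsilon\Bigr)^\beta n^{(d-1+\beta)/2}.$$

Expanding $q_k$ in $H_0,H_2,\dots,H_{2k}$ turns (3) into
$$\operatorname{len}_n(\mu,\sigma)\ge L_k-C\sum_{j=0}^k|\kappa_{2j}|.$$
Up to a constant, our bound for $|\kappa_{2k}|$ dominates the bounds for all the other terms. ∎

## B Appendix: Proof of Theorem 3

We need three lemmas. The first two control the least squares fit uniformly over the model. The third will show that the fit is eventually linear, with high probability, at a non-degenerate signal.

Put $r:=p+1+2K$. Let $\mathcal U_d$ be the set of real sequences annihilated by some operator $\prod_{i=1}^d(S-\zeta_i)$ with all $|\zeta_i|=1$. Differences of elements of $\overline M$ belong to $\mathcal U_{2r}$. Unless stated otherwise, constants and thresholds for $n$ depend only on $p,K,k,\delta$.

**Lemma 2** *Let $u\in\mathcal U_d$ and $n\ge12d$. If $I\subseteq\{1,\dots,n\}$ consists of at least $n/3$ consecutive integers, then*
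$$\max_{t\le n}u_t^2\le C_d\|u\|_I^2/n.$$

**Proof** For each $h\ge1$, the operator $\prod_i(S^h-\zeta_i^h)$ annihilates $u$. Its extreme coefficients have modulus 1, and the moduli of all its coefficients sum to at most $2^d$. Hence, for either choice of sign and whenever the indices are positive,
$$u_t^2\le4^d\sum_{i=1}^du_{t\pm ih}^2.$$
Averaging over $h\le h_0:=\lfloor(\#I-1)/(2d)\rfloor$ gives
$$u_t^2\le\frac{d\,4^d}{h_0}\sum_{l=1}^{dh_0}u_{t\pm l}^2.\tag{8}$$
Adding one adjacent point to an interval containing $I$ therefore multiplies the squared norm of $u$ by at most $1+d4^d/h_0$. Since $h_0\ge c_dn$, it follows that $\|u\|\le C_d\|u\|_I$. Every $t\le n$ has at least $dh_0$ points of $\{1,\dots,n\}$ on one side, so another application of (8) completes the proof. ∎

**Lemma 3** *Put $\lambda:=\|\hat\mu-\mu\|^2/\sigma^2$. Uniformly over $\mu\in M_K$ and $\sigma>0$, we have $\mathbb E\lambda^j\le C_j\log^jn$ for each $j\ge1$. For a suitable $C$, the event*
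$$E:=\{\lambda\le C\log n,\ \ \sigma/2\le\hat\sigma_1\le2\sigma\}$$
*has probability $1-O(n^{-k-1})$, also uniformly.*

**Proof** The inequality $\|y-\hat\mu\|_{I_1}\le\|y-\mu\|_{I_1}$ gives $\|\hat\mu-\mu\|_{I_1}\le2\sigma Z$, where
$$Z:=\sup\Bigl\{\sum_{t\in I_1}\xi_tu_t:\ u\in\mathcal U_{2r},\ \|u\|_{I_1}\le1\Bigr\}.$$
By Lemma 2, $\lambda\le CZ^2$.

Each $u$ in this supremum has a generating function
$$\sum_{t\ge1}u_tx^{t-1}=\frac{P(x)}{\prod_{i=1}^{2r}(1-\zeta_ix)},$$
where $\deg P<2r$ and the coefficients of $P$ have modulus at most $4^r$. For $t\le m$, $u_t$ is a sum of $O(m^{2r})$ monomials of degree at most $m$ in these coefficients and the $\zeta_i$. Thus $(u_t)_{t\le m}$ is an $m^{O(1)}$-Lipschitz function of a bounded parameter of fixed dimension.

The index set of the supremum consequently has a $1/m$-net of size $m^{O(1)}$, and so $\mathbb EZ\le C\sqrt{\log n}$. Since $Z$ is 1-Lipschitz in $\xi$, Gaussian concentration gives
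$$\mathbb P\{Z>C\sqrt{\log n}+x\}\le e^{-x^2/2}.$$
This proves the statements about $\lambda$. The statement about $\hat\sigma_1$ follows from $\bigl|\sqrt m\,\hat\sigma_1/\sigma-\|\xi\|_{I_1}\bigr|\le2Z$ and the exponential tail bounds for $\chi^2$. ∎

**Lemma 4** *Let $\mu\in M_K$ be non-degenerate, with frequencies $\omega_j^\circ$. There are $C,\eta_0>0$, depending on $\mu$, with the following property. Suppose $n\ge4r$, $\nu\in W_1(\omega)$ and $\max_{t\le n}|\nu_t-\mu_t|\le\eta\le\eta_0$. Then, after reordering, $|\omega_j-\omega_j^\circ|\le C\eta/n$ for all $j$, and $\nu$ has the form (1) with $|a_j|,|b_j|\le C$.*

**Proof** The $\omega_j^\circ$ are distinct, and the coefficient $c_j$ of $e^{\mathrm i\omega_j^\circ t}$ in $\mu$ is non-zero.

Let $D$ be a polynomial of degree at most $n-r$ such that $D(S)\nu=0$ and the moduli of its coefficients sum to at most $2^r$. The first $r$ values of $D(S)\mu$ then have modulus at most $2^r\eta$. This sequence lies in the complexification of $W_1(\omega^\circ)$, whose elements are determined linearly by their first $r$ values. Its coefficient of $e^{\mathrm i\omega_j^\circ t}$ is $c_jD(e^{\mathrm i\omega_j^\circ})$. Therefore
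$$|D(e^{\mathrm i\omega_j^\circ})|\le C\eta.\tag{9}$$

First take $D$ to be the polynomial defining $W_1(\omega)$. By (9), it has a root within $(C\eta)^{1/r}$ of each $e^{\mathrm i\omega_j^\circ}$. For small $\eta_0$ we can reorder so that this root is $e^{\mathrm i\omega_j}$. All the other roots are then bounded away from $e^{\mathrm i\omega_j^\circ}$.

Next replace the factor $S-e^{\mathrm i\omega_j}$ by $S^h-e^{\mathrm ih\omega_j}$, where $1\le h\le n/2$. With $\Delta:=\omega_j-\omega_j^\circ$, (9) gives $|e^{\mathrm ih\Delta}-1|\le C\eta$ for all these $h$. For small $\eta_0$, the points $h\Delta$ move in steps shorter than 1 and stay within distance 1 of $2\pi\mathbb Z$. They therefore never leave $[-1,1]$, and $\lfloor n/2\rfloor|\Delta|\le C\eta$.

Finally, for $\omega$ near $\omega^\circ$ the coefficients in (1) depend continuously on $\omega$ and $\nu_1,\dots,\nu_r$. Hence they are bounded. ∎

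### Proof of the Theorem

*Calibration.* Condition on the observations in $I_1$. This fixes $\hat\mu$, $V$, the event $E$, and whether the fit is linear.

If the fit is not linear, apply Lemma 1 with $a=(\mu_n-\hat\mu_n)/\sigma$ and $v=((\mu_t-\hat\mu_t)/\sigma)_{t\in I_2}$. By Lemma 2, $a^2+\|v\|^2/m\le C\lambda/n$. So the conditional error probability is within $C(\lambda/n)^{k+1}$ of $\delta$.

Suppose the fit is linear and $E$ holds. For large $n$ we have $\|\mu-\hat\mu\|<\hat\sigma_1\log n$. So some $\mu'\in V$ satisfies $\|\mu-\mu'\|\le2\sigma n^{-k-1}$. The design on $I_2$ has full rank by Lemma 2, and under the mean $\mu'$ the Student interval has error probability exactly $\delta$. Replacing $\mu'$ by $\mu$ changes the law of the observations in $I_2\cup\{n\}$ by at most $n^{-k-1}$ in total variation.

Taking expectations and using Lemma 3,
$$|\operatorname{err}_n-\delta|\le C\,\mathbb E(\lambda/n)^{k+1}+n^{-k-1}+\mathbb P(E^c)=O\bigl((\log n/n)^{k+1}\bigr).$$

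*Length.* Condition again on the observations in $I_1$. If the fit is not linear, the expected length is at most $\sigma|A_{k,m}|\sqrt{1+\lambda/m}$, and $|A_{k,m}|\to L_k$.

If the fit is linear, the length is $2t_{\delta/2,\,m-\dim V}\,\tilde\sigma\sqrt{1+\Lambda}$. Here $t_{\delta/2,\,m-\dim V}$ is the upper Student quantile, $\tilde\sigma^2$ is the residual variance estimate, and
$$\Lambda=\sup_{u\in V\setminus\{0\}}u_n^2/\|u\|_{I_2}^2\le C/n$$
by Lemma 2. Since $\hat\mu\in V$, the conditional mean of $\tilde\sigma^2$ is at most $\sigma^2(1+\lambda/(m-\dim V))$.

As $\mathbb E\lambda=O(\log n)$, we obtain, uniformly in $\mu$ and $\sigma$,
$$\operatorname{len}_n\le L_0+(L_k-L_0)\,\mathbb P\{\text{the fit is not linear}\}+o(1).\tag{10}$$
In particular, $\operatorname{len}_n\le L_k+o(1)$.

*Non-degenerate signals.* Fix a non-degenerate $\mu$ and $\sigma>0$; constants may now depend on them. We show that $E$ implies a linear fit for large $n$.

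Suppose $E$ holds, and let $\nu\in W_1(\omega)$ satisfy $\|\nu-\hat\mu\|<\hat\sigma_1\log n$. By Lemma 2, both $\nu$ and $\hat\mu$ are within $\eta:=C\log n/\sqrt n$ of $\mu$ at every $t\le n$. By Lemma 4, after reordering, $|\omega_j-\hat\omega_j|\le C\eta/n$, and the amplitudes of $\nu$ are bounded.

Write $e^{\mathrm i\omega_jt}=e^{\mathrm i\hat\omega_jt}e^{\mathrm i(\omega_j-\hat\omega_j)t}$ and replace the last factor by its Taylor polynomial of degree $2k+3$; do the same for the conjugate terms. This turns $\nu$ into an element of $V$ at distance at most
$$C\sqrt n\,\eta^{2k+4}=o(n^{-k-1}).$$
Since $\hat\sigma_1\ge\sigma/2$, the fit is linear.

Now (10) gives $\limsup_n\operatorname{len}_n\le L_0$, and Theorem 2 gives $\liminf_n\operatorname{len}_n\ge L_0$. ∎

## C Appendix: Similar tests and higher-order calibration

Improving the order of calibration is a classical topic for regular parametric models (Beran, 1990; Barndorff-Nielsen and Cox, 1996; see Tian et al., 2021, for a review). Those methods make vanishing adjustments to a plug-in interval. Corollary 1 shows that no adjustment preserving the oracle length achieves an order $\gamma>1$ uniformly over $M_K$. The irregularity responsible is that a sinusoid of zero amplitude has no identifiable frequency, a situation studied for testing by Davies (1987).

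Gleser and Hwang (1987) and Dufour (1997) proved that confidence sets for nearly unidentified parameters must be unbounded with positive probability. Their theorems need only one-sided coverage and concern targets that cannot be estimated uniformly. They do not give Theorem 1: here $\mu_n$ is uniformly estimable, and one-sided coverage has no first-order price.

Closer in spirit are the results of Doss and Sethuraman (1989) on the variance cost of removing bias, and of Bei and Navjeevan (2026) on the absence of quantile-unbiased procedures near a degeneracy. Recent lower bounds in conformal prediction concern other requirements, such as distribution-free conditional coverage (see Tibshirani et al., 2026) and long-run empirical coverage (Gui et al., 2026). We know of no earlier result determining the length as a function of the order of calibration in this model.

Several of our tools are borrowed. The use of analytic functions to study tests of exactly constant size goes back at least to Linnik (1968). The existence and sign-change arguments in Proposition 1 are standard for Markov's moment problem (Krein and Nudel'man, 1977). Lemmas 2 and 3 are versions of known facts, included for completeness: averaging over step sizes is used by Chen and Price (2019), and near-optimal estimation for much larger classes of recurrences is treated by Ostrovskii (2024). The linear branch of our predictor is Vovk's Gauss linear TCM, applied with regressors estimated from separate data.
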